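# One Hidden Bit Costs $L^H$ Episodes: The Minimax Rate of Parameter-Robust Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust model-based reinforcement learning (RL) under sub-Gaussian noise grow exponentially with the horizon $H$, and they use the noise law as an input. We determine how far they can be improved when that law must be learned. For the *known* scalar system $s_{h+1}=a_h+\bar a+\omega_h$, with a constant disturbance $\bar a$ taking one of two values, every learner needs $L^H/(\mathrm{poly}(H)\,\epsilon^2)$ episodes to compete with $L$-Lipschitz policies. We match this bound, up to polynomial factors in $H$ and logarithms, for arbitrary Lipschitz policy classes and unknown dynamics with a finite-rank or squared-exponential kernel. The minimax robust regret is $\sqrt{L^HT}$ in the same sense. If the adversary may instead change its action freely, polynomially many episodes suffice.

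## 1 Introduction

Consider an actuator that must push against a constant load whose direction it cannot measure. In training we may apply the load in either direction, and the deployed controller must work for both. This is about the simplest parameter-robust task, and one would expect it to be easy once the dynamics are known.

Curi, Bogunovic and Krause (2021) treat parameter-robust, action-robust and adversarial-robust RL with one algorithm, RH-UCRL. Their Theorem 1 bounds its robust regret by
$$O\big(L_rC^H\beta_T^HH^{3/2}\sqrt{T\Gamma_T}\big).\tag{1}$$
Here $C$ exceeds the closed-loop Lipschitz constant, $\beta_T$ scales the confidence intervals, and $\Gamma_T$ is the largest total predictive variance over $T$ episodes. Their sample complexity carries the factor $C^{2H}\beta_T^{2H}/\epsilon^2$.

They assume only that the noise entries are i.i.d. and sub-Gaussian. However, RH-UCRL evaluates expectations under the true noise law, and (1) charges nothing for this knowledge. We show that an adversary makes it exponentially expensive, and we find the exact base of the exponential.

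**Main contributions.** Our main result is a lower bound of order $L^H/\epsilon^2$, up to polynomial factors, for the actuator task (Theorem 1). It holds with $\Gamma_T=0$, and even for learners that output randomized policies with memory. We then show that the bound is tight: for bounded rewards and smooth kernels, $C^{2H}\beta_T^{2H}$ can be replaced by $L^H$ without knowing the noise law (Theorem 2).

Two further results locate the difficulty. It disappears against an unrestricted adversary (Theorem 3). For general calibrated models, (1) needs a factor $L^H$ even when the noise law is supplied (Proposition 1).

## 2 Related Work

**Provable Model-Based RL.** The exponential in (1) is inherited from H-UCRL (Curi et al., 2020). Under Gaussian noise, polynomial dependence on $H$ is known for optimism (Kakade et al., 2020) and posterior sampling (Flynn et al., 2026). The theory of Sukhija et al. (2025) also takes the noise as known. We know of no earlier lower bound on the cost of learning it in the robust problem.

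**Robust RL and Hidden States.** Static and non-rectangular uncertainty is known to make *planning* hard (Iyengar, 2005; Wiesemann et al., 2013). Our separation is statistical. The closest mechanism is that of Lee et al. (2023): when hidden states are revealed during training, the sample complexity grows with the number of observations. Jia et al. (2023) prove exponential lower bounds for competing with a policy class, using unknown transitions on very large state spaces. Here, exponentially many observations must be made useful to a memoryless policy of constant slope in a known linear system. We use the action as memory, an old idea (Peshkin et al., 1999).

**Tools.** Our algorithm pairs optimism with pessimism as in Bogunovic et al. (2018) and RH-UCRL, in the version-space form of Jin et al. (2022). It compares models by Scheffé-type tests (Devroye and Lugosi, 2001; Sun et al., 2019). The analysis combines the eluder argument of Russo and Van Roy (2013) with the classical counting bound for distinct subset sums.

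## 3 Problem Statement

States lie in $\mathbb R^p$. The agent and the adversary have compact action sets $\mathcal A\subset\mathbb R^q$ and $\bar{\mathcal A}\subset\mathbb R^{\bar q}$. With $z_h=(s_h,a_h,\bar a_h)$ and a known $s_0$,
$$s_{h+1}=f(z_h)+\omega_h,\qquad J(\pi,\bar\pi)=\mathbb E\sum_{h=0}^Hr(z_h).$$

**Assumption 1.** All noise entries are i.i.d. with an unknown $\sigma$-sub-Gaussian law. The reward is known, $L_r$-Lipschitz and $[0,1]$-valued.

**Statistical model.** Let $k$ be a continuous kernel with $k(z,z)\le1$, and let $B\ge1$.

**Assumption 2.** The dynamics belong to a known set $\mathcal F$ of $L_f$-Lipschitz maps with $\sum_{i=1}^p\|f_i\|_k^2\le B^2$.

**Policies.** We consider two cases.

- In the *Lipschitz case*, which is that of Curi et al. (2021), $\Pi$ and $\bar\Pi$ are arbitrary classes of time-homogeneous deterministic policies with Lipschitz constants $L_\pi$ and $L_{\bar\pi}$. Extrema over them are assumed attained. We let $L\ge1$ bound the Lipschitz constant of every closed loop $s\mapsto\tilde f(s,\pi(s),\bar\pi(s))$ with $\tilde f\in\mathcal F$. One can always take $L\le C$.
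- In the *free case*, both classes consist of all measurable, time-indexed, deterministic state-feedback policies.

**Learning protocol.** In episode $t$ the learner chooses both policies $(\pi_t,\bar\pi_t)$ and observes the trajectory.

**Performance metric.** Let $J_{\rm rob}(\pi)=\inf_{\bar\pi\in\bar\Pi}J(\pi,\bar\pi)$ and $J^\star=\sup_{\pi\in\Pi}J_{\rm rob}(\pi)$. A policy is $\epsilon$-optimal if $J_{\rm rob}(\pi)\ge J^\star-\epsilon$. The regret is $R_T=\sum_{t\le T}(J^\star-J_{\rm rob}(\pi_t))$.

In our lower bounds, the learner's policies may lie outside $\Pi$. They may use all past states, their own past actions, and a private random seed.

## 4 A Hard Instance and a Matching Algorithm

### 4.1 The Hard Instance

The reward penalizes the uncancelled disturbance:
$$s_{h+1}=a_h+\bar a+\omega_h,\quad s_0=0,\quad a_h\in[-1,1],\quad\bar a\in\{-7,7\},\quad r=4-\tfrac12|a_h+\bar a|.\tag{2}$$
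The adversary fixes $\bar a$ for the whole episode. The class $\Pi$ consists of all $L$-Lipschitz maps $\mathbb R\to[-1,1]$, so $L$ is also the closed-loop constant.

Our noise is a lattice point plus a rare offset, whose magnitude takes one of $N\approx L^H$ values. Each offset is correlated with the parity of the lattice point, with an unknown sign. Reversing $\bar a$ shifts the lattice by one step, so a policy that knows the signs obtains evidence about $\bar a$.

The offsets are so close together that a Lipschitz policy can respond to them individually only with exponentially small actions. But an action is visible in the next state modulo the lattice. The policy can therefore multiply it by $L$ at every step, until it has size one. To compete, a learner must learn the signs.

### 4.2 Optimistic and Pessimistic Evaluation

Fix an integer $n\ge4$ and $\delta\in(0,1)$. Set
$$\Lambda=\begin{cases}\max\{1,\ L_r(1+L_\pi^2+L_{\bar\pi}^2)^{1/2}L^{H-1}\}&\text{(Lipschitz case)},\\ \max\{1,\ 12HL_r\max(1,L_f)^{2H}\}&\text{(free case)},\end{cases}$$
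$$\bar\sigma=\sigma\sqrt{2\log(24pH^2n/\delta)},\quad R=3B+\bar\sigma+\|s_0\|_\infty,\quad\eta=\frac1{\Lambda Bn^2},\quad\kappa=\log\frac{2npHR\Lambda}{\delta}.$$
Let $\mathcal Z=[-R,R]^p\times\mathcal A\times\bar{\mathcal A}$. Let $\mathcal E$ be a subspace of the RKHS, of dimension $d\ge1$, within distance $\eta$ of $k(z,\cdot)$ for every $z\in\mathcal Z$.

**Learning the noise.** Repeating any policy pair repeats the first triple $z_0$. This gives exact samples from the law $Q$ of $f(z_0)+\omega$. Every transition then has the form $s'=g^\star(z)+y$, where $g^\star=f-f(z_0)$ and $y\sim Q$. For any measure $Q'$, write $Q'\psi(x)=\int\psi(x+y)\,Q'(dy)$.

In the Lipschitz case we draw $n$ samples, let $\hat Q$ be the product of the empirical marginals, and set $\hat Q_h=\hat Q$. In the free case, $\hat Q,\hat Q_0,\dots,\hat Q_{H-1}$ are the empirical measures of independent batches of size $n$.

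**Candidate models.** Choose a maximal subset of $\mathcal F$ whose projections on $\mathcal E^p$ are more than $B\eta$ apart. Let $\mathcal G$ consist of the maps $\tilde f-\tilde f(z_0)$, for $\tilde f$ in this subset. Model $g\in\mathcal G$ has transitions $g(z_h)+y_h$ with $y_h\sim\hat Q_h$.

For $g,g'\in\mathcal G$ we define a policy $\pi^g$, values $J^{(o)}(g)$ and $J^{(p)}(g,g')$, and a *test pair* of policies.

In the Lipschitz case, $\pi^g$ and $J^{(o)}(g)$ are the max-min policy and value in model $g$. The value $J^{(p)}(g,g')$ is the worst-case return of $\pi^g$ in model $g'$. The test pair is $\pi^g$ with the adversary attaining that worst case.

In the free case, start from $V_{H+1}=W_{H+1}=0$, with zero continuation terms at $h=H$, and define
$$\begin{aligned}
q_h(z)&=r(z)+\hat Q_hV_{h+1}(g(z)),\qquad V_h(s)=\max_a\min_{\bar a}q_h(s,a,\bar a),\\
\mathrm{gap}_h(s,a)&=V_h(s)-\min_{\bar a}q_h(s,a,\bar a),\\
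W_h(s)&=\min_{a,\bar a}\big[r(z)+\mathrm{gap}_h(s,a)+\hat Q_hW_{h+1}(g'(z))\big].
\end{aligned}$$
Here $\pi^g$ attains the maxima in $V_h$, and the test pair attains the minima in $W_h$. We set $J^{(o)}=V_0(s_0)$ and $J^{(p)}=W_0(s_0)$. Penalizing the gap keeps $W_h$ Lipschitz even if $\pi^g$ is discontinuous.

### 4.3 The Algorithm

In the Lipschitz case, let $\Psi$ be the set of all $\Lambda$-Lipschitz maps $\mathbb R^p\to[0,1]$. In the free case, take the functions $V_h/H$ and $W_h/H$ for all $1\le h\le H$ and all $g,g'$, with arguments clipped to $[-R,R]^p$. Let $\Psi$ consist of their translates $\psi$ and the functions $1-\psi$. Define
$$D(u)=\sup_{\psi\in\Psi}|\hat Q\psi(u)-\hat Q\psi(0)|.$$
For a sufficiently large absolute constant $c$, set $\xi=cp\sqrt{(\bar\sigma\Lambda+\kappa)/n}$ in the Lipschitz case and $\xi=c\sqrt{pd\kappa/n}$ in the free case. Choose $\psi_u\in\Psi$ with $\hat Q\psi_u(u)-\hat Q\psi_u(0)\ge D(u)-\xi$. Let $\tau=\log(8|\mathcal G|/\delta)+9nH\xi^2$.

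After sampling the noise, repeat for $t=1,\dots,n$:

1. Summing over the transitions $(z,s')$ of the previous $t-1$ rounds, with $u=g(z)-g'(z)$, compute
$$S_t(g,g')=\sum D(u)\Big[\tfrac12D(u)-\psi_u(s'-g'(z))+\hat Q\psi_u(0)\Big].$$
2. Let $\mathcal G_t=\{g:\max_{g'\in\mathcal G}S_t(g,g')\le\tau\}$, or $\mathcal G$ if this set is empty.
3. Choose $g_t\in\arg\max_{\mathcal G_t}J^{(o)}$ and $g_t'\in\arg\min_{\mathcal G_t}J^{(p)}(g_t,\cdot)$. Run their test pair for one episode.

Output the policy $\pi^{g_t}$ with the smallest width $w_t=J^{(o)}(g_t)-J^{(p)}(g_t,g_t')$.

### 4.4 Theoretical Analysis

All proofs are in the supplement. We begin with the main result.

**Theorem 1.** *Let $L>1$, let $1\le j\le H$ be integers, and put $N=\lfloor(L-1)L^{H-j}/4\rfloor$. Suppose $N\ge512(H/j)^4$ and $0<\epsilon\le j^4/(384H^3)$. Suppose a learner for (2) uses $T$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$, for every symmetric noise law on $[-14H,14H]$. Then*
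$$T>10^{-7}\,\frac{j^{10}}{H^8}\,\frac N{\epsilon^2}.$$

With $j=\lceil H/2\rceil$ and $H$ large, even $\epsilon=H/6144$, a constant loss per step, needs $\Omega_L(L^{H/2})$ episodes. The choice $j=1$ gives the sharp base.

**Corollary 1.** *Let $L\ge2$ and $L^H\ge2^{13}H^4$. For $\epsilon\le1/(384H^3)$, the sample complexity of (2) is $\Omega(L^H/(H^8\epsilon^2))$. For $T\ge L^H$, every learner has $R_T=\Omega(H^{-4}\sqrt{L^HT})$ with probability above $1/2$ under some such noise law.*

The noise scale is inessential. Dividing states and actions by $14H$ gives $\sigma=1$ and $L_r=O(H)$, with the same $L$. The next theorem matches both bounds.

**Theorem 2.** *Under Assumptions 1 and 2, in the Lipschitz case, the algorithm uses $2n$ episodes. With probability at least $1-\delta$, its output is $\epsilon_n$-optimal, where*
$$\epsilon_n=O\Big(H^{5/2}pd\kappa\sqrt{(\bar\sigma\Lambda+d\kappa)/n}\Big).$$
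*Run in doubling epochs, it has regret $O\big(H^{5/2}pd\kappa\sqrt{(\bar\sigma\Lambda+d\kappa)T}\big)$ with probability at least $1-\delta$, with $d,\kappa,\bar\sigma$ evaluated at $(T,\delta/T)$.*

**Theorem 3.** *Under Assumptions 1 and 2, in the free case, the algorithm uses $(H+2)n$ episodes. With probability at least $1-\delta$, its output is $O\big(H^{5/2}\sqrt{p(d\kappa)^3/n}\big)$-optimal.*

**Gaussian Process Models.** The quantity $\kappa$ grows at most linearly in $H$. For finite-rank kernels, $d$ is at most the rank. For the squared-exponential kernel in fixed dimension, $d$ is polynomial in $\kappa$ and the radius of $\mathcal Z$ (Appendix C).

For these kernels the only exponential term in Theorem 2 is $\Lambda$, which is $O(L^H)$ in (2). Hence, for fixed $L\ge2$, *the minimax sample complexity is $L^H/\epsilon^2$ and the minimax regret is $\sqrt{L^HT}$*, up to polynomial factors in $H$ and logarithms.

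**Known noise.** Theorem 1 does not contradict (1), since RH-UCRL is given the noise law. The same amplification also limits (1) in its own setting. Recall that a model is *calibrated* if $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ everywhere.

**Proposition 1.** *Let $L^H\ge40H^2$ and $T\ge1$. There is a family of state-independent, $3$-Lipschitz perturbations of (2), with one extra action coordinate, a known noise law and a common calibrated model with $\beta_t=1$, such that every learner has*
$$R_T\ge\tfrac18L^H\sqrt{T\Gamma_T/H}$$
*with probability above $1/2$ on some member. If $T\le L^H/(4H)$, the right side is at least $T/16$.*

## 5 Robust RL Applications

**Adversarial-Robust RL.** For the kernels above, Theorem 3 gives polynomial sample complexity against an unrestricted adversary. Its output competes with every deterministic state-feedback policy, including the Lipschitz ones. Taking $\bar{\mathcal A}$ to be a singleton covers non-robust RL.

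**Action-Robust RL.** The noisy-action model $f(z)=f'(s,(1-\alpha)a+\alpha\bar a)$ of Tessler et al. (2019), with an unrestricted adversary, is a special case of Theorem 3.

**Parameter-Robust RL.** A stateless adversary lies between no adversary and an unrestricted one, yet it is exponentially harder to learn against than either. Our benchmark policy earns the same return under both parameters, and the proof bounds the learner's average return. Theorem 1 therefore also holds for uniform domain randomization, and for any criterion between the average and the minimum, such as CVaR.

## 6 Conclusion

When the noise law must be learned, the exponential factor in the sample complexity of robust model-based RL can be reduced to $L^H$ and no further. One hidden bit in a known linear system already forces this cost.

We have not matched the polynomial factors, and our algorithm is not computationally efficient. The upper bounds assume bounded rewards, which (1) does not. The lower bound uses the full Lipschitz policy class and irregular noise laws, and makes no claim about small parametric classes.

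# Supplementary Material

## A Relevant Definitions and Results

### A.1 The Hard Noise Laws

Write $\bar a=-7b$ with $b\in\{\pm1\}$, so that $r=(1+ab)/2$. Under the hypotheses of Theorem 1, set
$$\theta=L^{j-H},\qquad w=\frac{L-1}{2L},\qquad\rho=\frac{j^2}{8H^3},\qquad\gamma=\frac{48\epsilon}{\rho j^2}\le1.$$
Let $x_l=4+lw/N$ for $l=1,\dots,N$, and $\mathcal X=\{\pm x_l\}$. For $v\in\{\pm1\}^N$, put $v(\pm x_l)=\pm v_l$ and $v(0)=0$.

The noise is $\omega=14U+Z$. Under the reference law $P_0$, the variable $U$ is uniform on $\{\pm\frac12,\dots,\pm(H-\frac12)\}$. Independently, $Z=0$ with probability $1-\rho$, and otherwise $Z$ is uniform on $\mathcal X$. Define
$$\frac{dP_v}{dP_0}=1+\gamma\,v(Z)\,(-1)^{U-1/2}.$$
Both $v(Z)$ and $(-1)^{U-1/2}$ are odd functions. Hence $P_v$ is a symmetric probability law on $[-14H,14H]$ under which $U$ is uniform. Moreover,
$$\mathrm{KL}(P_v\|P_0)\le\chi^2(P_v\|P_0)=\gamma^2\rho.\tag{3}$$

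Let $(U_h,Z_h)$ be the components of $\omega_{h-1}$. Put $M_h=U_h-b/2$ and $Y_h=(-1)^{M_h}v(Z_h)$. Then
$$s_h=14M_h+a_{h-1}+Z_h,\qquad\frac{dP_v}{dP_0}(\omega_{h-1})=1+\gamma bY_h.\tag{4}$$
The integer $M_h$ is uniform on $\{-H+1,\dots,H-1\}\cup\{-bH\}$. Let $E_h$ be the event that $|M_i|<H$ for all $1\le i\le h$. Its probability is $(1-\frac1{2H})^h\ge\frac12$. Define
$$J_0=\tfrac12\Big(H+1+\sum_{h=1}^H\mathbb P(E_h^c)\Big).$$

**Lemma 1.** *There is an odd policy $\pi_v\in\Pi$ such that:*

*(i) $a_h=b$ on $E_h^c$;*

*(ii) on $E_h$, if $Z_i$ is the only nonzero variable among $Z_1,\dots,Z_h$, then $a_h=\min\{1,\theta L^{h-i}\}\,Y_i$.*

*Proof.* For integers $m$, define
$$\pi_v(14m+x)=\begin{cases}-\mathrm{sign}(m),&|m|=H,\ |x|\le6,\\ \mathrm{clip}_{[-1,1]}(Lx),&|m|<H,\ |x|\le1,\\ \theta(-1)^mv(x),&|m|<H,\ x\in\mathcal X,\\ \pm1,&|m|<H,\ x\in\mathcal X\pm1.\end{cases}$$
This partial function is odd and $[-1,1]$-valued. The Lipschitz condition thus needs checking only at distances below 2. Apart from pairs on a constant or clipped piece, there are three cases.

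- Two points of $\mathcal X$ are at distance at least $w/N$. Their values differ by at most $2\theta\le Lw/N$.
- Points of $\mathcal X$ and $\mathcal X\pm1$ are at distance at least $1-w$. Their values differ by at most $1+\theta\le(L+1)/2=L(1-w)$, since $N\ge1$ gives $\theta\le(L-1)/4$.
- Points of $\mathcal X-1$ and $\mathcal X+1$ are at distance at least $2-w$, and $L(2-w)\ge2$.

Extend the function to $\mathbb R$ by linear interpolation, constant beyond the extreme points. The extension is odd and lies in $\Pi$.

If $|M_i|=H$, then $M_i=-bH$ and $|a_{i-1}+Z_i|\le6$, so $a_i=b$. Once $a_{h-1}=b$, each applicable line of the definition returns $b$ again. This proves (i).

For (ii), the actions before step $i$ are zero and $a_i=\theta Y_i$. Each later step multiplies the action by $L$ and clips it. ∎

By (4), the action $a_h$ of any fixed policy is a function of its seed and $(M_i,Z_i)_{i\le h}$. This function does not involve $b$. Under $P_0$, the law of these variables restricted to $E_h$ does not involve $b$ either. So we may define
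$$G_v(\pi)=\sum_{1\le i\le h\le H}\mathbb E_0[\mathbf 1_{E_h}a_hY_i].$$

**Lemma 2.** *Every policy that is $\epsilon$-optimal under $P_v$ satisfies $G_v(\pi)\ge\rho j^2/8$.*

*Proof.* Let $\bar J(\pi)\ge J_{\rm rob}(\pi)$ be the return for uniform $b$. Then $\bar J(\pi)=\frac{H+1}2+\frac12\sum_{h=1}^H\mathbb E_v[ba_h]$. By (4),
$$\mathbb E_v[ba_h\mathbf 1_{E_h}]=\mathbb E_0\Big[\mathbf 1_{E_h}a_h\sum_{S\subseteq[h],\ |S|\text{ odd}}\gamma^{|S|}\prod_{i\in S}Y_i\Big].$$
We have $\mathbb E_0\prod_{i\in S}|Y_i|=\rho^{|S|}$. Summed over $h$, the terms with $|S|\ge3$ therefore have absolute value at most
$$H\sum_{l\ge3}\frac{(H\gamma\rho)^l}{l!}\le\frac{H(H\gamma\rho)^3}4\le\frac{\gamma\rho j^2}{256}.$$
Also $\mathbb E_v[ba_h\mathbf 1_{E_h^c}]\le\mathbb P(E_h^c)$, with equality for $\pi_v$ by Lemma 1(i). Since $\pi_v$ is odd and $P_v$ is symmetric, $J_{\rm rob}(\pi_v)=\bar J(\pi_v)$. Hence
$$\bar J(\pi)\le J_0+\frac\gamma2\Big(G_v(\pi)+\frac{\rho j^2}{256}\Big),\qquad J^\star\ge J_0+\frac\gamma2\Big(G_v(\pi_v)-\frac{\rho j^2}{256}\Big).\tag{5}$$

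Now consider the term $(i,h)$ of $G_v(\pi_v)$. The event in Lemma 1(ii) contributes a nonnegative amount. For the $j(j+1)/2$ pairs with $h-i\ge H-j$, it contributes
$$\mathbb P(E_h)\,\rho(1-\rho)^{h-1}\ge7\rho/16,$$
because $H\rho\le1/8$. The remaining outcomes with $Y_i\ne0$ have probability at most $(h-1)\rho^2$. Thus
$$G_v(\pi_v)\ge\frac{7\rho j^2}{32}-\frac{H^3\rho^2}3=\frac{17}{96}\rho j^2.$$
If $\bar J(\pi)\ge J^\star-\epsilon$, then (5) and $2\epsilon/\gamma=\rho j^2/24$ give
$$G_v(\pi)\ge\Big(\frac{17}{96}-\frac1{128}-\frac1{24}\Big)\rho j^2=\frac{49}{384}\rho j^2\ge\frac{\rho j^2}8.\qquad∎$$

### A.2 Estimation Lemmas

In this subsection the noise entries are i.i.d. in $[-\bar\sigma,\bar\sigma]$, with any mean. Since $\|f\|\le B$ and $\|g\|\le2B$, all true and simulated states lie in $[-R,R]^p$.

A volume bound gives $|\mathcal G|\le(3/\eta)^{pd}$. By maximality, some selected $\tilde f$ has its projection within $B\eta$ of that of $f$. Then $\|\tilde f-f\|\le3B\eta$ on $\mathcal Z$, so the corresponding $g^\circ\in\mathcal G$ satisfies
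$$\Lambda\|g^\circ-g^\star\|\le6/n^2\le\xi\quad\text{on }\mathcal Z.\tag{6}$$

By a *value function* we mean $V_h$ or $W_h$ in the free case. In the Lipschitz case we mean the stage-$h$ value of any policy pair in any model $g$. For $h\ge1$, value functions are $[0,H]$-valued and $H\Lambda$-Lipschitz:

- In the Lipschitz case, each backward step multiplies the Lipschitz constant by $L$ and adds $L_r(1+L_\pi^2+L_{\bar\pi}^2)^{1/2}$.
- In the free case, let $\ell=\max(1,L_f)$. Induction shows that $q_h$ and $V_h$ are $A$-Lipschitz in $s$, with $A=(H+1)L_r\ell^H$. So $\mathrm{gap}_h$ is $2A$-Lipschitz and $W_h$ is $3A(H+1)\ell^H$-Lipschitz. The range of $W_h$ follows because the gap is nonnegative and vanishes at $\pi^g$.

The class $\Psi$ is closed under translation. Therefore $D$ is even and subadditive, and $D(u)\le\min\{1,\Lambda\|u\|\}$. Write $\Delta_g(z)=D(g(z)-g^\circ(z))$.

**Lemma 3.** *With probability at least $1-\delta/4$, we have $|\hat Q\psi-Q\psi|\le\xi$ everywhere for all $\psi\in\Psi$, and*
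$$|\hat Q_hV(g(z))-QV(g^\star(z))|\le H(\Delta_g(z)+4\xi)\tag{7}$$
*for all $h<H$, $g\in\mathcal G$, $z\in\mathcal Z$ and all stage-$(h+1)$ value functions $V$.*

*Proof.* In the Lipschitz case, replace the marginals one at a time. This bounds the error by the sum of $p$ one-dimensional suprema. Cover the support of one marginal $Q_1$ by at most $2\bar\sigma\Lambda+1$ disjoint intervals $I=[x_I,x_I+1/\Lambda)$. On each,
$$\psi\mathbf 1_I=\psi(x_I)\mathbf 1_I+\int_I\psi'(x)\mathbf 1_{I\cap(x,\infty)}\,dx.$$
The empirical frequency of a subset of $I$ has expected error at most $\sqrt{Q_1(I)/n}$. So the expected supremum is at most
$$2\sum_I\sqrt{Q_1(I)/n}\le2\sqrt{(2\bar\sigma\Lambda+1)/n}.$$
McDiarmid's inequality and a union bound over coordinates give the first claim.

In the free case there are at most $2H|\mathcal G|^2$ clipped, normalized value functions. Those of stage $h+1$ are independent of $\hat Q$ and $\hat Q_h$. Because $Q$ is supported in $[-R,R]^p$, clipping reduces every translation to one in $[-2R,2R]^p$. That cube has a $1/(\Lambda n)$-net of log-size $O(p\kappa)$. Hoeffding's inequality and a union bound give error at most $\xi$ for $\hat Q$ on $\Psi$, and for $\hat Q_h$ on the translates of stage $h+1$.

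For (7), let $\psi\in\Psi$ agree with $V/H$ on $[-R,R]^p$. Consider the sequence
$$\hat Q_h\psi(g(z)),\quad Q\psi(g(z)),\quad\hat Q\psi(g(z)),\quad\hat Q\psi(g^\circ(z)),\quad Q\psi(g^\circ(z)),\quad Q\psi(g^\star(z)).$$
Consecutive terms differ by at most $\xi,\xi,\Delta_g(z),\xi,\xi$, the last by (6). ∎

**Lemma 4.** *Given the event of Lemma 3, with probability at least $1-\delta/4$ the following holds for all $t\le n$. We have $g^\circ\in\mathcal G_t$, and every $g\in\mathcal G_t$ satisfies $\sum\Delta_g(z)^2\le16\tau$, where the sum is over the transitions of earlier rounds.*

*Proof.* For one transition, write $D=D(u)$ and $X=\psi_u(s'-g'(z))-\hat Q\psi_u(0)$. Condition on the past and on $z$, and apply Lemma 3 and (6).

- If $g=g^\circ$, then $\mathbb EX\ge D-3\xi$. The summand $D(D/2-X)$ has mean at most $-D^2/4+9\xi^2$.
- If $g'=g^\circ$, then $\mathbb EX\le2\xi$. The summand has mean at least $D^2/4-4\xi^2$.

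The summand ranges over an interval of length $D$. By Hoeffding's lemma and Ville's inequality, each one-sided deviation of the sum stays below $\frac18\sum D^2+\log(8|\mathcal G|/\delta)$, except with probability $\delta/(8|\mathcal G|)$. A union bound gives, for all $g$ and $t$,
$$S_t(g^\circ,g)\le\tau,\qquad S_t(g,g^\circ)\ge\tfrac18\sum\Delta_g(z)^2-\tau.$$
Both claims follow. ∎

**Lemma 5.** *Let $z_1,\dots,z_n\in\mathcal Z$ and $g_1,\dots,g_n\in\mathcal G$ satisfy $\sum_{i<t}\Delta_{g_t}(z_i)^2\le16\tau$ for all $t$. With $m=d\log_2(1+4n/\eta)$,*
$$\sum_{t=1}^n\Delta_{g_t}(z_t)\le m+6+8m\sqrt{\tau n}.$$

*Proof.* Let $\varphi_t$ be the projection of $k(z_t,\cdot)-k(z_0,\cdot)$ on $\mathcal E$. Its norm is at most 2, and the projection error is at most $2\eta$. Say that a set $I$ of earlier indices *spans* $t$ if $\|\varphi_t-\sum_{i\in I}c_i\varphi_i\|\le\eta$ for some $c_i\in\{0,\pm1\}$.

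In that case $u=g_t-g^\circ$ satisfies
$$\Big\|u(z_t)-\sum_{i\in I}c_iu(z_i)\Big\|\le2B(\eta+2n\eta)\le\frac6{\Lambda n}.$$
Since $D$ is even and subadditive,
$$\Delta_{g_t}(z_t)\le\sum_{i\in I}\Delta_{g_t}(z_i)+6/n.\tag{8}$$

Set aside the indices spanned by the empty set, each of which contributes at most $6/n$. Place each remaining index, in order, in the first of the buckets $0,1,2,\dots$ that does not span it.

Two distinct subset sums of the $\varphi_i$ in one bucket are more than $\eta$ apart. Otherwise, the last index in the symmetric difference would have been spanned. All these sums lie in a $d$-dimensional ball of radius $2n$. So a bucket of size $m'$ has $2^{m'}\le(1+4n/\eta)^d$, that is, $m'\le m$.

An index $t$ in bucket $l\ge1$ is spanned by $l$ disjoint sets of at most $m$ earlier indices. By (8) and Cauchy–Schwarz,
$$l\,(\Delta_{g_t}(z_t)-6/n)_+^2\le16m\tau.$$
Sort these indices by bucket. The $i$-th has $l\ge i/m$, so it contributes at most $6/n+4m\sqrt{\tau/i}$. Bucket 0 contributes at most $m$. Summing proves the lemma. ∎

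## B Proofs from Section 4.4

*Proof of Theorem 1.* Draw $v$ uniformly. The learner's output $\hat\pi$ is a function of its seed and the $TH$ noise variables. Let $\mathbb P$ be the joint law when the noise follows $P_v$. Let $\mathbb P_0$ be the joint law when it follows $P_0$, independently of $v$. Put $F=\{G_v(\hat\pi)\ge\rho j^2/8\}$. By Lemma 2, $\mathbb P(F)\ge1/2$.

For a fixed policy, $G_v(\pi)=\sum_{l=1}^Nc_l(\pi)v_l$. Here $|c_l(\pi)|\le H^2\rho/N$, because $P_0(|Z|=x_l)=\rho/N$. Under $\mathbb P_0$ the output is independent of $v$, so Hoeffding's inequality gives
$$\mathbb P_0(F)\le\exp\Big(-\frac{Nj^4}{128H^4}\Big).$$
By data processing, $\mathbb P(F)\log(1/\mathbb P_0(F))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$. Hence
$$\frac{Nj^4}{512H^4}\le\frac{Nj^4}{256H^4}-\log2\le TH\gamma^2\rho=\frac{18432\,TH^4\epsilon^2}{j^6}.$$
The first inequality uses $N\ge512(H/j)^4$, and the second uses (3). Finally, $512\cdot18432<10^7$. ∎

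*Proof of Corollary 1.* Take $j=1$, so that $L^H/16\le N\le L^H$. This gives the first claim.

For the second, let $\epsilon=(10^{-7}N/(H^8T))^{1/2}$, which is admissible since $T\ge N$. If $R_T\le T\epsilon$, then the uniform mixture of $\pi_1,\dots,\pi_T$ is $\epsilon$-optimal, because a minimum of averages is at least the average of the minima. By Theorem 1, this event has probability below $1/2$ under some noise law. ∎

*Proof of Theorems 2 and 3.* Condition each noise entry on lying in $[-\bar\sigma,\bar\sigma]$. An entry falls outside with probability at most $\delta/(12pH^2n)$. The original and conditioned runs can therefore be coupled to agree with probability at least $1-\delta/4$, and every return changes by at most $1/n$. We work with the conditioned law, on the events of Lemmas 3 and 4.

We claim that, for all $g,g'\in\mathcal G$,
$$J^\star\le J^{(o)}(g^\circ)+4H^2\xi,\tag{9a}$$
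$$J_{\rm rob}(\pi^g)\ge J^{(p)}(g,g^\circ)-4H^2\xi,\tag{9b}$$
$$J^{(o)}(g)-J^{(p)}(g,g')\le8H^2\xi+H\,\mathbb E\sum_{h<H}(\Delta_g+\Delta_{g'})(z_h).\tag{9c}$$
The expectation is along the test pair in the true system.

In the Lipschitz case, telescope (7) along the true trajectory of any policy pair. Its return in model $g$ then differs from its true return by at most $4H^2\xi+H\,\mathbb E\sum_{h<H}\Delta_g(z_h)$. Since $\Delta_{g^\circ}=0$, this gives (9a) and (9b). For (9c), the return of the test pair is at least $J^{(o)}(g)$ in model $g$, and equals $J^{(p)}(g,g')$ in model $g'$.

In the free case, we apply (7) and telescope each of the following one-step inequalities.

- For (9a), take $g=g^\circ$ and any $\pi$, and let the adversary minimize $q_h(s,\pi_h(s),\cdot)$. Then $V_h(s_h)\ge r(z_h)+\hat Q_hV_{h+1}(g^\circ(z_h))$.
- For (9b), take $g'=g^\circ$. The gap vanishes along $\pi^g$, so against any adversary $W_h(s_h)\le r(z_h)+\hat Q_hW_{h+1}(g^\circ(z_h))$.
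- For (9c), we always have $V_h(s_h)\le\mathrm{gap}_h(s_h,a_h)+q_h(z_h)$. Along the test pair, this gives $(V_h-W_h)(s_h)\le\hat Q_hV_{h+1}(g(z_h))-\hat Q_hW_{h+1}(g'(z_h))$.

This proves the claim. Since $g^\circ\in\mathcal G_t$, the selection rule with (9a) and (9b) gives
$$J^\star-J_{\rm rob}(\pi^{g_t})\le w_t+8H^2\xi.\tag{10}$$

Now sum (9c) over $t$. The sum inside the expectation lies in $[0,2H]$. By Azuma–Hoeffding, replacing the expectations by their realized values costs at most $H^2\sqrt{2n\log(4/\delta)}$, with probability at least $1-\delta/4$. By Lemma 4, we may apply Lemma 5 at each step $h$ to both $(g_t)$ and $(g_t')$. Hence
$$\frac1n\sum_{t=1}^nw_t\le8H^2\xi+\frac{2H^2}n\big(m+6+8m\sqrt{\tau n}\big)+H^2\sqrt{\frac{2\log(4/\delta)}n}=O\big(H^2m\sqrt{\tau/n}\big).$$
By (10), the same order bounds the suboptimality of the output and the average suboptimality of the policies $\pi^{g_t}$.

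We have $m=O(d\kappa)$. In the Lipschitz case $\tau=O(Hp^2(\bar\sigma\Lambda+d\kappa))$, and in the free case $\tau=O(Hpd\kappa)$. This proves both accuracy bounds.

For the regret bound, restart the algorithm with $n=4,8,16,\dots$ and confidence $\delta/T$. Collect the noise samples of each epoch while playing the previous epoch's output. This costs at most $n\epsilon_{n/2}$, or $O(H)$ in the first epoch. In the Lipschitz case the remaining episodes play $\pi^{g_t}$, and so cost $O(n\epsilon_n)$. Regret terms are nonnegative, so an unfinished epoch costs no more than a complete one. Summing the geometric series completes the proof. ∎

*Proof of Proposition 1.* Let the noise be $14U$ with $U$ uniform as in Appendix A.1. Add an action coordinate $a'\in[0,1]$. Put $K=\lceil\max\{L^H,4HT\}\rceil$ and
$$f_i=a+\bar a+b\,\zeta_i(a'),\qquad i=1,\dots,K,$$
where $\zeta_i$ is the symmetric tent of height $1/K$ on $((i-1)/K,i/K)$. The model $\mu_t=a+\bar a$, $\sigma_t\equiv1/K$, $\beta_t=1$ is calibrated for every $i$. It has $\Gamma_T=TH/K^2$.

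Consider the policy that holds $a'$ at the peak of $\zeta_i$ and chooses $a$ by the first two lines of the definition in Lemma 1. Extend the second line to $|x|\le2$, and interpolate elsewhere. This policy is $L$-Lipschitz. It has $a_h=b$ on $E_h^c$, and $ba_h\ge L^h/K$ on $E_h$ for $h\ge1$. Hence $J^\star\ge J_0+L^H/(4K)$.

Without a tent and with uniform $b$, every policy $\pi$ has return at most $J_0$. Let $p_i(\pi)$ be the probability, in that system, that $a_h'$ enters interval $i$ for some $h<H$. Then $\sum_ip_i(\pi)\le H$. By coupling, $J_{\rm rob}(\pi)\le J_0+Hp_i(\pi)$ under $f_i$.

Run the learner without a tent, and draw $i$ uniformly and independently. The run enters interval $i$ with probability at most $TH/K\le1/4$. Otherwise it coincides with the run under $f_i$. By Markov's inequality, $\sum_tHp_i(\pi_t)\le5TH^2/K$ with probability at least $4/5$. So for some $i$, with probability above $1/2$,
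$$R_T\ge\frac TK\Big(\frac{L^H}4-5H^2\Big)\ge\frac{TL^H}{8K}=\frac{L^H}8\sqrt{T\Gamma_T/H}.$$
If $T\le L^H/(4H)$, then $K\le2L^H$, which gives the last claim. ∎

## C Gaussian Process Dynamical Models

For a finite-rank kernel, take $\mathcal E$ to be the whole RKHS. System (2) is covered with $k(z,z')=f(z)f(z')/64$, $B=8$ and $d=1$.

For $k(z,z')=e^{-\|z-z'\|^2/2}$, expand $e^{\langle z,z'\rangle}$ in monomials, and let $\mathcal E$ be spanned by the features of degree below $l$. Then
$$\mathrm{dist}(k(z,\cdot),\mathcal E)^2=e^{-\|z\|^2}\sum_{i\ge l}\frac{\|z\|^{2i}}{i!}\le e^{(e-1)\|z\|^2-l},$$
by the Chernoff bound for a Poisson variable. Thus $l=\lceil2\max_{\mathcal Z}\|z\|^2+2\log(1/\eta)\rceil$ suffices, and $d\le l^{\,p+q+\bar q}$. Since $\log(1/\eta)=O(\kappa)$, this is the polynomial bound used in Section 4.4.
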